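# A Square-Root Lower Bound for Ordered Top-$k$-Position Monitoring with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ nodes observes a stream of integers from $\{1,\dots,U\}$. A coordinator with a broadcast channel must always know the $k$ nodes with the largest values, in order. Mäcker, Malatyali and Meyer auf der Heide conjectured a competitive ratio of $O(\log\Delta\cdot\log(n-k))$ for this problem, where $\Delta\le U$ measures gaps between values and nodes store a constant number of integers.

We show that the conjecture fails if the filter-based offline algorithm may also use the broadcast channel, even if it pays for every message and every filter violation. If nodes keep $S$ bits between time steps, $k\ge10^6S$ and $U\ge2n$, then every randomized online algorithm has ratio $\Omega(\sqrt{k/S}/\log U)$, already for $\Delta\le5$.

The exponent $1/2$ is optimal for polylogarithmic memory. If the offline nodes have $O(\log U)$ bits and execute the coordinator's messages by a fixed, known program, then ratio $O(\sqrt k\log^3U)$ is achievable with $S=O(\log^2U)$ and unrestricted computation within a time step.

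## 1 Introduction

We study a system of $n$ nodes and one coordinator in which every node observes a private value that changes over time. Nodes can send messages to the coordinator, and the coordinator can address one node or broadcast to all of them. In *Top-$k$-Position Monitoring* the coordinator has to know the set of nodes holding the $k$ largest values. In the *ordered* problem it also has to know their ranking. The goal is to send few messages.

A typical example is a field of small sensors whose base station maintains a ranked list of the hottest locations. To avoid reporting every change, each sensor holds an interval, called its filter, and stays silent while its value remains inside. An online algorithm is compared with an offline algorithm that chooses filters knowing the whole input.

Mäcker, Malatyali and Meyer auf der Heide [6] gave an $O((\log\Delta+k)\log n)$-competitive algorithm for the unordered problem and ended with two questions. They asked whether the ratio improves if the offline algorithm is also charged for the messages of its nodes. They also conjectured ratio $O(\log\Delta\cdot\log(n-k))$ for the ordered problem.

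Charging these messages does remove the dependence on $k$ from the unordered problem. For the ordered problem we prove that a factor of about $\sqrt k$ remains. The obstacle is the small memory of the nodes. An offline coordinator can tell each node which part of a broadcast it will need later. An online coordinator finds this out too late and has to transmit the same information repeatedly.

### 1.1 Related Work

The monitoring model is due to Cormode, Muthukrishnan and Yi [2], and the filters used in [6] come from Zhang et al. [12]. Yi and Zhang [11] introduced competitive analysis for tracking a value. Lam, Liu and Ting [3] track the dominance order of all nodes in $d$ dimensions with ratio $O(d\log U)$. Their midpoint strategy motivated the conjecture.

The ratio for the unordered problem was improved to $O(k\log n+\log U)$ in [7]. Biermeier et al. [1] compute the top $k$ at a single time with $O(k+\log n)$ expected messages, which reduces the first term further. A polynomial lower bound in [7] concerns an approximate problem, where the offline algorithm chooses among several correct outputs. In our problem the output is unique. We know of no earlier resolution of the conjecture and no earlier bound that relates the competitive ratio of this problem to node memory.

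Our lower bound embeds coded caching into monitoring. Its entropy calculation is a form of the cut-set bound of Maddah-Ali and Niesen [8, Theorem 2]. Pedarsani et al. [9] study online coded caching, but against a benchmark that does not know future requests. Our upper bound builds on halving [4], weighted majority [5] and pessimistic estimators [10].

### 1.2 Our Contribution

Let $w=\lceil\log U\rceil$, and let $S$ be the number of bits that an online node keeps between time steps.

We first prove a lower bound of $\Omega(\sqrt{k/S}/w)$ for the ordered problem, for $k\ge10^6S$ and $U\ge2n$ (Sect. 3). The offline nodes only compare and copy a constant number of integers, as in [6]. The online algorithm need not use filters and may err with probability $1/3$ in every step. For $S=O(w)$ and $U=2n=4k$ the bound is $\Omega(\sqrt k/\log^{3/2}k)$, whereas the conjectured ratio is $O(\log^2k)$. A bound of $\Omega(\sqrt k/w^{3/2})$ persists when both sides get the same larger memory, polynomial in $U$.

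We then show that no larger power of $k$ can be forced (Sect. 4). Against offline nodes with $O(w)$ bits and any fixed, known instruction set, ratio $O(\sqrt k\,w^3)$ is achievable with $S=O(w^2)$. Ratio $O(w^2)$ is achievable with $S=O(kw^3)$. These algorithms use unrestricted computation and scratch space within a time step.

The conjecture does not specify how the offline algorithm is charged. Our lower bound holds when it pays per message. It therefore also holds when it pays once per time step with communication, as in the analysis of [6]. If it instead pays separately for every filter that a broadcast changes, then ratio $O(\log U)$ is achievable with a constant number of integers per node (Lemma 4.3).

## 2 Model and Techniques

At time $t$, node $i$ observes $v_i^t\in[U]=\{1,\dots,U\}$. The $n$ values at any one time are distinct, and $1\le k<n\le U$. Let $\Delta$ be the largest difference, at any time, between the $j$-th and $(j+1)$-st largest value for some $j\le k$. This is at least the parameter $\Delta$ of [6], which uses only $j=k$. Logarithms are binary.

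After each observation, a synchronous protocol of at most $U^{O(1)}$ rounds takes place. Messages have $O(w)$ bits. A message from a node to the coordinator, a unicast and a broadcast each cost one. Silence is free. The coordinator then outputs the top-$k$ nodes in order.

### 2.1 Online Algorithms & Memory

An online algorithm has *memory $S$* if each node carries at most $S$ bits, including its filter, from one time step to the next. A node knows its ID and the time for free. The coordinator's memory and all computation within a step are unrestricted. In the lower bound, all parties may also share an infinite random string.

Our algorithms use two known protocols. Both are always correct and need $O(\log n)$ rounds and a constant number of integers per node.

- **Find** [7, Lemma 3.1]. Each node holds a bit. The coordinator learns a node with bit 1 using $O(1)$ expected messages. If there is no such node, no message is sent.
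- **Maximum** [6, Theorem 4.2]. The coordinator learns the maximum or minimum of a set of nodes, and its holder, using $O(\log n)$ expected messages.

### 2.2 Offline Filters & Competitive Analysis

Filters are intervals $[l_i,u_i]\subseteq[U]$. They are *valid* at time $t$ if $v_i^t\in[l_i,u_i]$ for all $i$, and $u_b\le l_a$ whenever $a$ is in the top-$k$ and $v_b^t<v_a^t$. For the unordered problem, the second condition is required only for $b$ outside the top-$k$.

One broadcast can change many filters, so we have to say how nodes interpret it.

**Definition 2.1.** An *instruction set* consists of a set $\Sigma$ of node states and a set of $O(w)$-bit messages, called instructions. For each node it specifies a filter for every state and a map $\Sigma\to\Sigma$ for every instruction. A unicast is an instruction that affects only one node. We require that any filter can be assigned to any node by unicasts.

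Instructions do not read the observed values, so the filters are assigned by the coordinator. The instruction set is fixed in advance, and the online algorithm may depend on it.

An *offline algorithm* knows the input and sends instructions so that its filters are valid at the end of each step. Node $i$ has a *violation* at time $t$ if $v_i^t$ lies outside its filter from step $t-1$. The offline cost $\mathrm{OFF}$ is the number of instructions plus the number of violations.

An online algorithm is *$c$-competitive* if, on every input and for every offline algorithm, its expected cost is at most $c\cdot\mathrm{OFF}+\beta$. Here $\beta$ is independent of the input.

**Lemma 2.2.** *Suppose that the offline filters satisfy $u_b\le l_a$ after step $t-1$ and that $v_b^t>v_a^t$. Then $a$ or $b$ has a violation at time $t$. In particular, the number of nodes entering the top-$k$ at time $t$ is at most the number of violations at time $t$.*

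*Proof.* Without a violation we would have $v_b^t\le u_b\le l_a\le v_a^t$. For the second claim, match the entering nodes with the leaving nodes and apply the first claim to each pair. ∎

## 3 Lower Bound for Ordered Top-$k$-Position Monitoring

In this section we construct an input in which groups of nodes display randomly chosen rows of a random table. The offline algorithm broadcasts the table once. The online algorithm has to transmit a constant fraction of each row whenever it is displayed.

An additional parameter $s$ describes the memory of the offline nodes. The case $s=1$ is the model of [6]. Assume
$$1\le s\le\min\{S,U\},\qquad k\ge10^6S/s,\qquad U\ge2n,$$
and put
$$L=25S,\qquad K=\Big\lfloor\sqrt{ks/(200S)}\Big\rfloor,\qquad B=\lceil LK/s\rceil .$$
Then $K\ge50$ and $25K\le B\le2LK/s$. Hence $2BK\le100SK^2/s\le k/2$.

### 3.1 The Input

We form $m=BK+1$ pairs, each with a *lower* and an *upper* node. The other $n-2m$ nodes permanently observe $1,\dots,n-2m$. Above these values, each pair is given four consecutive values $o,\dots,o+3$ of its own, with no unused values between pairs. All values are at most $2n$. Since $2m\le k$, all pairs belong to the top-$k$.

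A pair is always in one of three positions.

| Position | Lower node | Upper node |
|---|---|---|
| resting | $o$ | $o+3$ |
| showing 0 | $o$ | $o+1$ |
| showing 1 | $o+2$ | $o+3$ |

Thus $\Delta\le5$. One pair is the *trigger*. The others are indexed by $(j,i)\in[B]\times[K]$, and we call $j$ the *block* and $i$ the *column*. Initially the trigger shows 0 and all other pairs rest.

The input consists of independent *epochs*. For each epoch we draw, uniformly and independently, a table $A\in\{0,1\}^{L\times K}$ and row numbers $d(j,e)\in[L]$ for all $j\in[B]$ and $e\in[s]$. The epoch has $s$ *passes*. Pass $e$ consists of the following $B+1$ time steps.

1. In the first step the trigger flips the bit it shows, and all other pairs rest.
2. For $j=1,\dots,B$ there is a *display step*, in which pair $(j,i)$ shows $A[d(j,e),i]$ for every $i\in[K]$. The trigger keeps its bit, and the other blocks rest.

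**Lemma 3.1.** *There is an offline algorithm with cost at most $3sB$ per epoch, after an initialization of cost $O(n)$. Its nodes have $2s+O(1)$ registers of $O(w)$ bits and only compare and copy their contents.*

*Proof.* Nodes with fixed values get singleton filters. A pair uses one of two filter types.

| Type | Lower node | Upper node |
|---|---|---|
| 0 | $[o,o]$ | $[o+1,o+3]$ |
| 1 | $[o,o+2]$ | $[o+3,o+3]$ |

Type $z$ is valid both while the pair rests and while it shows $z$.

A node of pair $(j,i)$ stores $j$, $i$, its two possible filters, its current filter, and registers $\mathit{row}[e]$ and $\mathit{bit}[e]$ for $e\in[s]$. Besides unicasts that overwrite a constant number of registers, it understands three broadcasts:

- $\mathrm{Row}(j,e,r)$: nodes of block $j$ set $\mathit{row}[e]:=r$.
- $\mathrm{Entry}(r,i,z)$: nodes of column $i$ set $\mathit{bit}[e]:=z$ for every $e$ with $\mathit{row}[e]=r$.
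- $\mathrm{Load}(e)$: nodes of all blocks adopt the filter of type $\mathit{bit}[e]$.

Each instruction has $O(w)$ bits, since $L\le sB\le U^2$.

In the first step of an epoch, the coordinator sends all $sB$ instructions $\mathrm{Row}(j,e,d(j,e))$. It then sends all $LK$ instructions $\mathrm{Entry}(r,i,A[r,i])$. Now both nodes of pair $(j,i)$ hold $\mathit{bit}[e]=A[d(j,e),i]$ for every $e$.

In the first step of pass $e$, the two trigger nodes have violations. The coordinator repairs their filters with two unicasts and sends $\mathrm{Load}(e)$. The filters then stay valid throughout the pass. The total cost is $sB+LK+5s\le3sB$. ∎

Note that this algorithm communicates only in steps with a violation.

### 3.2 The Cost of a Display Step

Fix an online algorithm with memory $S$ whose output, on every input and at every time, is wrong with probability at most $1/3$. Let $\rho$ contain all its randomness, shared among all parties.

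Fix a display step, say of block $j$ in pass $e$. Write $d=d(j,e)$, and let $z=A_d\in\{0,1\}^K$ be the displayed row. Let $Z$ be the joint memory of the $K$ lower nodes of the block just before the step. Let $\Pi$ be the transcript of the step, which lists each message with its round, sender and addressee.

The nodes of the block see $z$ themselves, so it is not obvious that anything about $z$ must be sent. The next lemma shows that correctness forces this.

**Lemma 3.2.** $H(z\mid Z,\rho,\Pi)\le0.92K$.

*Proof.* For each $i\in[K]$ we define a guess $\hat z_i$ from $(Z,\rho,\Pi)$. Simulate the lower node of pair $(j,i)$ from its stored memory, with observed value $o+2$. Deliver to it the messages that it receives in $\Pi$. Put $\hat z_i=1$ if it sends exactly the messages that it sends in $\Pi$, in the same rounds. Otherwise put $\hat z_i=0$.

If $z_i=1$, the simulation is the real execution, so $\hat z_i=1$.

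Now fix an input with $z_i=0$. Alter it in the present step only, by giving the lower node the value $o+2$. The upper node still observes $o+1$, so the correct output changes. If $\hat z_i=1$, then induction over the rounds shows that the altered input also produces $\Pi$. The coordinator then gives the same output on both inputs and errs on at least one of them. This has probability at most $2/3$ over $\rho$.

Since $z_i$ is uniform, $\Pr[\hat z_i\ne z_i]\le\frac12\cdot\frac23=\frac13$. By Fano's inequality, $H(z_i\mid Z,\rho,\Pi)$ is at most the binary entropy of $1/3$, which is below $0.92$. Summing over $i$ proves the lemma. ∎

**Lemma 3.3.** $H(z\mid Z,\rho)\ge0.96K$.

*Proof.* No earlier observation depends on $d$, so $d$ is independent of $(A,Z,\rho)$. Moreover, $A$ is independent of $\rho$, and $Z$ has at most $KS$ bits. Therefore
$$H(z\mid Z,\rho)\ge H(A_d\mid Z,\rho,d)=\frac1L\sum_{r=1}^LH(A_r\mid Z,\rho)\ge\frac{H(A\mid Z,\rho)}L\ge\frac{LK-KS}L=0.96K.\qquad∎$$

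Together with Lemma 3.1, these estimates give the main result.

**Theorem 3.4 (Lower Bound).** *Let $1\le s\le\min\{S,U\}$, $k\ge10^6S/s$ and $U\ge2n$. Consider any randomized online algorithm for the ordered problem with memory $S$ and error probability at most $1/3$ per step. Against the instruction set of Lemma 3.1, its competitive ratio is*
$$\Omega\!\left(\frac1{\log U}\sqrt{\frac{ks}{S}}\right),$$
*even on inputs with $\Delta\le5$.*

*Proof.* By Lemmas 3.2 and 3.3, every display step satisfies
$$H(\Pi)\ge I(z;\Pi\mid Z,\rho)\ge K/25 .$$

There are polynomially many rounds and addresses. Hence, for some constant $\gamma$, a transcript with $N$ messages has a prefix-free encoding of at most $\gamma wN+1$ bits. This accounts for all information conveyed by timing and silence. Since $K\ge50$, we get
$$\mathbb E[N]\ge\frac{K/25-1}{\gamma w}\ge\frac K{50\gamma w}.$$

An epoch has $sB$ display steps and costs the offline algorithm at most $3sB$. Average the definition of competitiveness over the random input and let the number of epochs tend to infinity. This gives $c\ge K/(150\gamma w)$. ∎

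For $s=1$, $S=O(w)$ and $U=2n=4k$, the bound is $\Omega(\sqrt k/\log^{3/2}k)$. This refutes the conjecture whether $\Delta$ denotes a gap or the largest observed value.

More generally, suppose that the online nodes have $\alpha\ge1$ times the memory of the offline nodes, so that $S=O(\alpha sw)$. In the range of the theorem, the ratio is then $\Omega(\sqrt{k/\alpha}/w^{3/2})$, independently of $s$.

## 4 Filter-Based Algorithms for the Ordered Problem

In this section we show that the exponent in Theorem 3.4 cannot be increased. We first maintain the top-$k$ set. We then reduce ordering it to guessing the lower endpoints of the offline filters, and finally show how to guess them with little memory. All algorithms are always correct.

### 4.1 Monitoring the Set and Its Order

The following lemma answers the first question of [6]. It uses the halving scheme of [7, Corollary 3.3], but repairs the set instead of recomputing it.

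**Lemma 4.1.** *With a constant number of integers per node, one can maintain the top-$k$ set $T$ and a threshold $\theta$ separating it from the other nodes, with competitive ratio $O(\log(\Delta+1)+\log n)$. This holds even if the offline algorithm solves only the unordered problem and pays only for violations and for steps in which it changes filters.*

*Proof.* Each node knows whether it belongs to $T$. A period starts at a time $\tau$ at which $T$ is correct. Let $I$ be the set of integers from the $(k+1)$-st to the $k$-th largest value. The coordinator broadcasts a median $\theta$ of $I$.

In every step, Find looks for a node of $T$ below $\theta$ or another node above $\theta$. In the first case we delete from $I$ all integers $\ge\theta$, and in the second all integers $\le\theta$. We broadcast the new median and repeat. If no node reports, $T$ is correct. After $O(\log(\Delta+1))$ reports, $I$ is empty.

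When this happens, say at time $\tau'$, we compute the minimum inside $T$ and the maximum outside. If they are out of order, we exchange the two nodes and repeat. The last two values computed start the next period. Each exchange brings in a node that entered the top-$k$ at time $\tau'$. By Lemma 2.2, its $O(\log n)$ cost can be charged to a violation.

The remaining expected cost of the period is $O(\log(\Delta+1)+\log n)$. If the offline filters did not change in $(\tau,\tau']$, then $\min_{a\in T}l_a$ would lie in $I$ initially and would never be deleted. So every completed period can be charged to a step with a filter change. ∎

To order $T$, the coordinator keeps it in a list, from largest to smallest. Each node $a$ has a *separator* $y_a\in[U]$, our guess for the offline endpoint $l_a$. If $b$ directly follows $a$, then $(a,b)$ is a *link*, and both its ends hold $y_a$. The link is *broken* if $v_a<y_a$ or $v_b>y_a$. Each end can test its own condition.

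**Algorithm 1** (in each step, after $T$ has been updated)

1. Delete the nodes that left $T$ from the list. Put the nodes that entered $T$ into a waiting set $W$.
2. While Find reports a broken link $(a,b)$, query $v_a$ and $v_b$.
   - If $v_a<v_b$, move both nodes from the list to $W$.
   - Otherwise issue a *correction* for $a$ and revise the separators. The correction is "$l_a<y_a$" if $v_a<y_a$, and "$l_a>y_a$" if not.
3. Insert the nodes of $W$ by binary search, and run line 2 again.

Whenever a link $(a,b)$ is created, the coordinator sends both ends $y_a$ and up to $O(w)$ further words about $a$. The rule for revising separators is specified later.

**Lemma 4.2.** *Every correction is true for the offline filters at the end of the current step. When Algorithm 1 stops, the list is sorted. Apart from revising separators, it uses $O(1)$ expected messages per correction and $O(w)$ per offline violation.*

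*Proof.* A correction is issued only if $a$ is in the top-$k$ and $v_b<v_a$. Validity then gives $v_b\le u_b\le l_a\le v_a$, so the correction is true.

If no link is broken, then $v_b\le y_a\le v_a$ for every link, and the list is sorted. In particular, the second run of line 2 moves no nodes.

The pairs moved in the first run are disjoint, and each has reversed its order since the previous step. By Lemma 2.2, the number of deletions and insertions is therefore at most a constant times the number of violations. Each costs $O(\log k)$ messages for searching and $O(w)$ for creating links. ∎

The algorithm is itself filter-based. A list node $b$ with predecessor $a$ has filter $[\max\{\theta,y_b\},y_a]$, where bounds belonging to missing links are omitted. The other nodes have filter $[1,\theta]$.

**Lemma 4.3.** *If the offline algorithm pays for each violation and for each individual filter that it changes, the ordered problem has an $O(\log U)$-competitive algorithm with a constant number of integers per node.*

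*Proof.* For each node $a$, the coordinator keeps an interval of candidates for $l_a$, initially $[U]$, and uses a median as $y_a$. Each correction at least halves the interval. When it becomes empty, it is reset to $[U]$.

There are at most $w+1$ corrections between resets. They are jointly contradictory, so $l_a$ changed between the first and the last of them. We charge them to that change and apply Lemmas 4.1 and 4.2. ∎

### 4.2 Learning the Offline Broadcasts

We return to the cost $\mathrm{OFF}$, under which one instruction may change all filters. Fix an instruction set with at most $2^\lambda$ states and at most $2^\lambda$ instructions, where $\max\{w,7\}\le\lambda=O(w)$. Choose an integer $p\in[k]$, and put
$$q=\lceil k/p\rceil,\qquad J=50p\lambda .$$

The idea is to let hypotheses about the next $p$ offline instructions vote on the separators. The unknown initial states are learned separately for each node, from a short record of its corrections.

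**Stages.** The execution is divided into *phases* of $J$ *stages*. A stage may end in the middle of a time step. At the start of a stage, each separator $y_i$ is set to a *prediction* $x_i$, defined below.

A node is *hit* when it receives its first correction in the stage. For the rest of the stage, its separator is a median of the integers in $[U]$ that satisfy all its corrections from this stage. If no such integer remains, the stage is *aborted*. Otherwise the stage ends as soon as $q$ different nodes have been hit, and it is called *full*. A stage thus contains at most $q(w+2)$ corrections.

**Records.** Each node has a *record*, which is empty at the start of a phase. After a full stage, the record of every hit node receives one entry: the stage number and the node's first correction in that stage. A record that reaches $20\lambda$ entries is erased. Aborted stages leave records unchanged.

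**Scripts.** A *script* $\pi$ is a sequence of at most $p$ instructions with nondecreasing labels from $[J]$. Stage $j$ is *clean* for $\pi$ if no instruction has label $j$. The number $Q$ of scripts satisfies
$$\log Q\le p\log(J2^\lambda+1)\le4p\lambda .$$

Let $\ell_i(\pi,\sigma,j)$ be the lower endpoint of node $i$'s filter if it starts in state $\sigma$ and executes the instructions of $\pi$ with labels below $j$. Call $\sigma$ a *candidate* for $(i,\pi)$ if $\ell_i(\pi,\sigma,j')$ satisfies every correction in the record of $i$ whose stage $j'$ is clean for $\pi$.

In stage $j$, the *guess* of $\pi$ for node $i$ is the lower median of $\ell_i(\pi,\sigma,j)$ over all candidates $\sigma$. If there are no candidates, the guess is 1. The script *errs* at a hit node if its guess does not satisfy that node's first correction in the stage.

**Predictions.** After each full stage, the coordinator selects one hit node as the *witness*. Over the full stages completed so far in the phase, define:

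- $X(\pi)$, the number of stages in which $\pi$ erred at the witness;
- $Y(\pi)$, the sum over these stages of the fraction of hit nodes at which $\pi$ erred.

Script $\pi$ has weight $2^{-X(\pi)}$. The prediction $x_i$ is the lower weighted median of the scripts' guesses for $i$.

The witness is chosen so that
$$\Phi=\sum_\pi2^{X(\pi)}4^{-Y(\pi)}$$
does not increase. Such a choice exists. If $\pi$ errs at a fraction $\varphi$ of the hit nodes, then a uniformly random witness multiplies its term by $(1+\varphi)4^{-\varphi}\le1$ in expectation. Initially $\Phi=Q$, so every script satisfies
$$X(\pi)\le2Y(\pi)+\log Q.\tag{1}$$

**Lemma 4.4.** *If a phase begins in step $\tau_0$ and is completed in step $\tau_J$, then the offline cost in $(\tau_0,\tau_J]$ exceeds $p$.*

*Proof.* Suppose that this cost is at most $p$. Let $\tau_j$ be the step in which stage $j$ ends. Label the offline instructions sent in $(\tau_{j-1},\tau_j]$ with $j$. This defines a script $\pi^*$, and "clean" below refers to it. Let $\sigma_i^*$ be the offline state of node $i$ at the end of step $\tau_0$.

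In a clean stage $j$, the offline endpoint of node $i$ equals $\ell_i(\pi^*,\sigma_i^*,j)$ at the end of every step in $[\tau_{j-1},\tau_j]$. By Lemma 4.2, it satisfies all corrections for $i$ in that stage. Hence $\sigma_i^*$ is always a candidate for $(i,\pi^*)$, and no clean stage is aborted. The number $f$ of full stages is therefore at least $J-p\ge49p\lambda$.

We next bound $Y(\pi^*)$. Call the time between consecutive erasures of a record a *life*, including the times before the first erasure and after the last. Suppose that $\pi^*$ errs at $i$ in a clean full stage. Its guess is a median, so the new entry eliminates at least half of the candidates. Since $\sigma_i^*$ survives, this happens at most $\lambda$ times per life.

Only nodes in the top-$k$ are hit. By Lemma 2.2, at most $k+p\le2k$ different nodes are hit in the phase. A total of $fq$ entries are written, so there are at most $fq/(20\lambda)$ erasures. Thus at most $2k+fq/(20\lambda)$ lives receive an entry. Each of the at most $p$ stages that are not clean adds at most 1 to $Y(\pi^*)$. Altogether,
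$$Y(\pi^*)\le p+\frac\lambda q\Big(2k+\frac{fq}{20\lambda}\Big)\le3p\lambda+\frac f{20}.$$
By (1), $X(\pi^*)\le10p\lambda+f/10$.

On the other hand, the first correction of a witness $i$ is "$l_i<x_i$" or "$l_i>x_i$", and $x_i$ is a weighted median. So scripts carrying at least half of the weight err at the witness. Every full stage therefore multiplies the total weight by at most $3/4$, which gives $2^{-X(\pi^*)}\le Q(3/4)^f$. Since $\log(4/3)>0.4$, we obtain
$$0.4f\le\log Q+X(\pi^*)\le14p\lambda+f/10 .$$
Hence $f<47p\lambda$, a contradiction. ∎

In particular, no phase begins and ends in the same step. So Algorithm 1 terminates in every step, within a number of rounds polynomial in $k$ and $w$. It remains to deliver the predictions without addressing all $k$ nodes in each stage.

**Theorem 4.5 (Upper Bound).** *Fix any instruction set whose states have $O(w)$ bits. With unrestricted computation within a step, the ordered problem has filter-based online algorithms with*

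1. *memory $O(w^2)$ and competitive ratio $O(\sqrt k\,w^3)$;*
2. *memory $O(pw^3)$ and competitive ratio $O(kw^2/p)$, for every $p\in[k]$.*

*Proof.* Both ends of a link $(a,b)$ hold the ID, separator and record of $a$. A record has $O(w)$ entries of $O(w)$ bits, and a node belongs to at most two links. This takes $O(w^2)$ bits and can be delivered within the allowance of Lemma 4.2. Corrections and record updates cost $O(qw)$ expected messages per stage.

The *journal* of a phase has one item for each full stage. The item contains the stage number, the witness, the witness's record during that stage, and its first correction. An item has $O(w)$ words, so the journal has $O(pw^2)$ words.

The journal determines all weights. From the journal and the current stage number, both ends of a link $(a,b)$ can therefore compute $x_a$.

For the first claim, the coordinator broadcasts the stage number and the whole journal at the start of each stage. The nodes compute their predictions and discard the journal. A phase then costs $O(pw(qw+pw^2))$ expected messages. By Lemma 4.4, this is $O(qw^2+pw^3)$ per unit of offline cost. Take $p=\lceil\sqrt k\rceil$.

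For the second claim, all nodes keep the journal, which takes $O(pw^3)$ bits. Only the stage number and the new item are broadcast. A phase costs $O(pw\cdot qw)$, which is $O(qw^2)=O(kw^2/p)$ per unit of offline cost.

In both cases, the remaining costs in Lemmas 4.1 and 4.2 are $O(w)\cdot\mathrm{OFF}$. Initialization and the last, incomplete phase contribute only to the additive term. ∎

Combining Theorem 3.4 for $s=1$ with Theorem 4.5 determines the polynomial order of the ratio at both ends of the memory range.

**Theorem 4.6.** *Let $2n\le U\le k^{O(1)}$. Consider the best competitive ratio for the ordered problem with memory $S$, in the worst case over instruction sets with $O(\log U)$-bit states.*

1. *If $C\log^2U\le S\le\log^{O(1)}k$ for a sufficiently large constant $C$, the ratio is $\sqrt k$ up to polylogarithmic factors.*
2. *The ratio is polylogarithmic in $k$ if and only if $S\ge k/\log^{O(1)}k$.*

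## 5 Summary

When the offline algorithm pays for every message and violation, the top-$k$ set can be monitored with a logarithmic competitive ratio. Its order cannot, unless nodes have nearly linear memory. With polylogarithmic memory, a factor of $\sqrt k$ is necessary up to logarithms. It is also sufficient once nodes keep $O(\log^2U)$ bits and may compute freely within a step.

Two gaps remain. For intermediate memory, and ignoring logarithms, our bounds are $\sqrt{k/S}$ and $\min\{\sqrt k,k/S\}$. We also do not know whether the upper bound can be attained by nodes that have only a constant number of integers, including their scratch space.
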